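\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}

\title[Asymptotic Lagrange multipliers]{On asymptotic Lagrange multipliers in Hilbert spaces: a proof by one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} We give a short proof of Tan's theorem that the minimizer of a strongly convex function under a constraint $Su\in K$ in Hilbert spaces is characterized by the weak form asymptotic KKT system. Each multiplier is a multiple of the shortest vector from the translated constraint set to the image of a disc of descent directions. The proof uses no algorithm, penalty function or conjugate duality, and it gives the system in a norm-convergent and uniform form. We also recover the convergence of the classical augmented Lagrangian method, and we prove Tan's criterion for the surrogate model with a necessary correction.

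{\bf Keywords:}\hspace*{10pt} Constrained optimization,\ Asymptotic KKT system,\ Projection theorem,\ Surrogate model,\ Augmented Lagrangian method.

\section{Introduction}
Lagrange multipliers are the usual certificate of optimality in constrained optimization. They may fail to exist, even for convex problems in finite dimensions, and sequences of approximate multipliers then take their place (cf.\ \cite{BKMW,JLD,Thibault}). Tan \cite{Tan} builds a theory of multipliers in Hilbert spaces on the existence of such a sequence, which is obtained there from a long analysis of the augmented Lagrangian method (ALM). This raises two questions.
\begin{enumerate}[$\bullet$]
\item Can an approximate multiplier be read off directly from the first order condition at the minimizer?
\item Which assumptions on the objective function are needed for this?
\end{enumerate}

The model problem of \cite{Tan} is
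\begin{equation}\label{eq:model}
\min\theta(u)\quad\mbox{s.t.}\ \ Su\in K.
\end{equation}
Here $S:\U\to\X$ is a bounded linear operator between real Hilbert spaces, each identified with its dual, and $K\subset\X$ is a closed convex set that meets the range of $S$. The function $\theta:\U\to\mathbb R$ is continuously Fr\'echet differentiable and strongly convex, so that for some $c_0>0$
\begin{equation}\label{eq:sc}
\theta(v)\geq\theta(u)+\langle D_u\theta(u),v-u\rangle+\frac{c_0}{2}\|v-u\|^2\quad\forall\ u,v\in\U.
\end{equation}

Our purpose is a simple proof of the following theorem (see Section \ref{sec:main}).

\begin{theorem}\label{thm:main}
For a feasible point $u^*$ of \eqref{eq:model}, the following are equivalent.
\begin{enumerate}[(1)]
\item The point $u^*$ is a global minimizer.
\item For every $\varepsilon>0$ there is $\lambda\in\X$ with
\begin{equation}\label{eq:eps}
\|D_u\theta(u^*)+S^*\lambda\|+\sup_{\zeta\in K}\langle\lambda,\zeta-Su^*\rangle<\varepsilon.
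\end{equation}
\item Some sequence $\{\lambda^k\}_{k=1}^{+\infty}\subset\X$ satisfies the weak form asymptotic KKT (W-AKKT) system
\begin{equation}\label{eq:wakkt}
\left\{
\begin{aligned}
&\langle D_u\theta(u^*),v\rangle+\lim_{k\to+\infty}\langle\lambda^k,Sv\rangle=0\quad\forall\ v\in\U;\\
&\limsup_{k\to+\infty}\langle\lambda^k,\zeta-Su^*\rangle\leq0\quad\forall\ \zeta\in K.
\end{aligned}
\right.
\end{equation}
\end{enumerate}
This remains true if $\theta$ is only assumed convex, and G\^ateaux differentiable at $u^*$.
\end{theorem}

The equivalence of (1) and (3) is \cite[Theorem 1.2]{Tan}. We regard it as the main theorem of that paper, since the existence theory for essential and proper multipliers is derived from it. Only the proof given here is claimed as new. Statements like (2) are known, and besides the ALM there are three established ways to reach them.

The first is the quadratic penalty method (cf.\ \cite[Proposition 3.3]{BKMW}, and \cite{HS} for a short finite-dimensional account). The second is to prove that there is no duality gap and then recover primal information from a maximizing dual sequence; for \eqref{eq:model} in finite dimensions this is done by Lu, Su and Tan \cite[Propositions 2.2 and 3.6]{LST}. The third is the qualification-free subdifferential calculus of Hiriart-Urruty and Phelps \cite{HP} and the related sequential multiplier rules \cite{BCW,JLD,Thibault}. See also \cite{PTZ} for approximate Farkas lemmas obtained by Fenchel--Rockafellar duality.

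Our argument is more direct. We take a flat disc of descent directions, orthogonal to the gradient. By optimality its image under $S$ misses $K-Su^*$, so the shortest vector between the two sets separates them. The separation inequality, divided by a positive number, is exactly \eqref{eq:eps}.

The ingredients are classical. Strict separation from a bounded convex set is a textbook fact (cf.\ \cite[Chapter 3]{BC}). That a functional which is small on a disc must be nearly parallel to the normal of the disc is the idea of a lemma of Phelps \cite{Phelps}. Bounded hyperplane sections also occur in the approximate separation theorem for cones of \cite[Section 3]{DO}.

The proof in \cite{Tan} shows in addition that the ALM generates a sequence satisfying \eqref{eq:wakkt}. This is not needed for Theorem \ref{thm:main}, but it follows from that theorem by a standard estimate (see Appendix \ref{app}).

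\begin{theorem}\label{thm:alm}
Let $u^*$ be the minimizer of \eqref{eq:model}. For any $\beta>0$ and $\lambda^1\in\X$, the iterates of the classical ALM \eqref{eq:alm} satisfy $u^k\to u^*$ and $\zeta^k\to Su^*$, and the left side of \eqref{eq:eps} at $\lambda=\lambda^k$ tends to $0$.
\end{theorem}

The paper proceeds as follows. Section \ref{sec:main} contains the whole proof of Theorem \ref{thm:main} and compares it with the earlier ones. Section \ref{sec:sm} treats the other theorem stated in the introduction of \cite{Tan}, on the surrogate model. Section \ref{sec:con} concludes, and Appendix \ref{app} proves Theorem \ref{thm:alm}.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in both spaces, $S^*$ for the adjoint of $S$, and $\rightharpoonup$ for weak convergence.

\section{The weak form asymptotic KKT system}\label{sec:main}
Fix a feasible point $u^*$ and put
\[
g=D_u\theta(u^*),\qquad C=K-Su^*,\qquad \sigma(\lambda)=\sup_{z\in C}\langle\lambda,z\rangle.
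\]
The set $C$ is closed and convex. It contains $0$, so $\sigma\geq0$.

\subsection{A preliminary result}
We use the following standard consequence of the projection theorem, and include its proof for completeness.

\begin{lemma}\label{lem:sep}
Let $B\subset\U$ be nonempty, bounded, closed and convex, with $S(B)\cap C=\emptyset$. Then there is $\mu\in\X$ with $\sigma(\mu)<\inf_{v\in B}\langle S^*\mu,v\rangle$.
\end{lemma}

\begin{proof}
Let $\mu$ be the projection of $0$ onto the closure of the convex set $S(B)-C$. Then $\langle\mu,Sv-z\rangle\geq\|\mu\|^2$ for all $v\in B$ and $z\in C$, so it suffices to show that $\mu\neq0$. Otherwise $Sv_n-z_n\to0$ for some $v_n\in B$ and $z_n\in C$. Along a subsequence $v_n\rightharpoonup v$, and hence $z_n\rightharpoonup Sv$. Closed convex sets are weakly closed, so $v\in B$ and $Sv\in C$, a contradiction.
\end{proof}

\subsection{The first order condition}
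The point $u^*$ is a global minimizer if and only if
\begin{equation}\label{eq:fo}
\langle g,v\rangle\geq0\quad\mbox{whenever}\ Sv\in C.
\end{equation}
Indeed, $Sv\in C$ means that $u^*+v$ is feasible, and then so is $u^*+tv$ for $0\leq t\leq1$. Necessity follows by differentiating at $t=0$. Sufficiency follows from $\theta(u^*+v)\geq\theta(u^*)+\langle g,v\rangle$.

\subsection{Proof of Theorem \ref{thm:main}}
(1)$\Rightarrow$(2). If $g=0$, take $\lambda=0$. Otherwise consider the disc
\[
B=\Big\{-\frac{\varepsilon g}{\|g\|^2}+w:\ w\perp g,\ \|w\|\leq1\Big\}.
\]
Since $\langle g,v\rangle=-\varepsilon$ on $B$, condition \eqref{eq:fo} gives $S(B)\cap C=\emptyset$. Take $\mu$ from Lemma \ref{lem:sep} and write $S^*\mu=-\alpha g+h$ with $\alpha\in\mathbb R$ and $h\perp g$. Then
\begin{equation}\label{eq:key}
0\leq\sigma(\mu)<\inf_{v\in B}\langle-\alpha g+h,v\rangle=\alpha\varepsilon-\|h\|.
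\end{equation}
Hence $\alpha>0$, and $\lambda=\mu/\alpha$ satisfies
\[
\|g+S^*\lambda\|+\sigma(\lambda)=\frac{\|h\|+\sigma(\mu)}{\alpha}<\varepsilon.
\]

(2)$\Rightarrow$(3). Choose $\lambda^k$ satisfying \eqref{eq:eps} with $\varepsilon=1/k$. Both terms in \eqref{eq:eps} are nonnegative, so both tend to $0$.

(3)$\Rightarrow$(1). If $Sv\in C$, then $\langle g,v\rangle=-\lim_k\langle\lambda^k,Sv\rangle\geq0$ by \eqref{eq:wakkt} with $\zeta=Su^*+Sv$. This is \eqref{eq:fo}. \qed

\begin{Remark}
The proof consists of one projection, one weakly convergent subsequence and the line \eqref{eq:key}. The earlier routes compare as follows.
\begin{enumerate}[(i)]
\item The proof in \cite[Appendix A]{Tan} shows that the ALM residuals are monotone and square summable. It then proves by Bregman distances that the iterates are Cauchy, identifies their limit, and passes to the limit in the optimality system.
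\item The penalty proof also extracts a weakly convergent subsequence. In addition it solves a family of penalized problems, differentiates the squared distance to $K$, and upgrades weak to strong convergence. The resulting conditions hold at the penalized solutions and must still be moved to $u^*$.
\item The duality proof uses compactness to show that the value function is lower semicontinuous. It then computes the conjugate and applies the biconjugation theorem, which itself rests on separation. A further step, using strong convexity and continuity of $D_u\theta$, returns to the gradient at $u^*$.
\item The general calculus rules contain (2) as a special case, so quoting them moves the work into their proofs.
\end{enumerate}
Our proof has no approximating primal sequence, and $\theta$ enters only through \eqref{eq:fo}. This is why strong convexity and continuity of $D_u\theta$ can be dropped.
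\end{Remark}

\begin{Remark}
Separation is avoided in \cite{Tan} because of the interior point conditions that usually accompany it. None is needed here, since $B$ is bounded. The image of the whole hyperplane $\langle g,v\rangle=-\varepsilon$ also misses $C$, but it may be at distance zero from $C$. Cutting the hyperplane down to a disc makes the distance positive, at the price of the residual $h$.
\end{Remark}

\begin{Example}\label{ex:par}
As in \cite[Section 2.2]{LST}, let $\U=\mathbb R$, $\X=\mathbb R^2$, $Su=(u,0)$, $\theta(u)=\frac12(u-1)^2$ and
\[
K=P:=\{(\zeta_1,\zeta_2):\ \zeta_2\geq\zeta_1^2\}.
\]
Then $u^*=0$ and $g=-1$. No exact multiplier exists, since $g+S^*\lambda=0$ forces $\lambda_1=1$, and then $\sigma(\lambda)>0$. The disc is the single point $\varepsilon$. The vector $\lambda=(1,-1/\varepsilon)$ separates its image $(\varepsilon,0)$ from $P$, with $g+S^*\lambda=0$ and $\sigma(\lambda)=\varepsilon/4$.
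\end{Example}

\section{Revisiting the surrogate model}\label{sec:sm}
In \cite{Tan} the model problem arises by linearizing
\begin{equation}\label{eq:go}
\min f(u)\quad\mbox{s.t.}\ \ G(u)\in\mathcal K,
\end{equation}
where $G:\U\to\X$ is Fr\'echet differentiable and $\mathcal K$ is closed and convex. Let $M$ be the feasible set, and translate so that the feasible point under study is $u^*=0$. Let $\mathcal F$ be the set of Fr\'echet differentiable $f:\U\to\mathbb R$ that have a local minimum on $M$ at $0$. In this section $S=G'(0)$ and $C=\mathcal K-G(0)$. The weak tangent cone and the linearizing cone of \cite{Tan} are
\begin{align*}
T_w&=\{v:\ u_n/t_n\rightharpoonup v\ \mbox{for some}\ u_n\in M,\ u_n\to0,\ t_n\to0^+\},\\
L&=\{tv:\ t>0,\ Sv\in C\}.
\end{align*}
We write $A^\circ=\{p:\ \langle p,v\rangle\leq0\ \ \forall\ v\in A\}$.

\begin{Definition}[\cite{Tan}]
Let $c>0$. The surrogate model exists for $f\in\mathcal F$ if $0$ minimizes $\langle D_uf(0),u\rangle+\frac c2\|u\|^2$ subject to $Su\in C$.
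\end{Definition}

According to \cite[Theorem 1.1]{Tan}, the surrogate model exists for all $f\in\mathcal F$ exactly when Guignard's condition $T_w^\circ=L^\circ$ holds. In general this equality must be weakened to an inclusion (see Example \ref{ex:counter}).

\begin{theorem}\label{thm:sm}
The surrogate model exists for all $f\in\mathcal F$ if and only if $T_w^\circ\subset L^\circ$. If $G$ is affine, or if the cone $\bigcup_{t>0}tC$ is closed, this is equivalent to $T_w^\circ=L^\circ$.
\end{theorem}

\subsection{Gradients at a local minimizer}
As in \cite{Tan}, the proof rests on a theorem of Gould and Tolle \cite{GT}. We prove it by the usual smoothing of a modulus (cf.\ \cite[Theorem 6.11]{RW}), done here with one integral.

\begin{lemma}\label{lem:gt}
$\{-D_uf(0):\ f\in\mathcal F\}=T_w^\circ$.
\end{lemma}

\begin{proof}
Let $f\in\mathcal F$ and $v\in T_w$. The weakly convergent sequence $u_n/t_n$ is bounded, so $\langle D_uf(0),v\rangle=\lim_n(f(u_n)-f(0))/t_n\geq0$.

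Conversely, let $p\in T_w^\circ$ and put
\[
\omega(t)=\sup\big(\{0\}\cup\{\langle p,u\rangle/\|u\|:\ u\in M,\ 0<\|u\|\leq t\}\big).
\]
This function is bounded and nondecreasing. It tends to $0$ as $t\to0^+$. Otherwise there would be $u_n\to0$ in $M\setminus\{0\}$ with $\langle p,u_n\rangle/\|u_n\|\geq\delta>0$, and a weak subsequential limit $v\in T_w$ of $u_n/\|u_n\|$ would have $\langle p,v\rangle\geq\delta$. Set $\varphi(0)=0$ and
\[
\varphi(t)=2t^2\int_0^\infty\frac{\omega(s)}{(t+s)^2}\,ds=2t\int_0^\infty\frac{\omega(ts)}{(1+s)^2}\,ds\quad(t>0).
\]
The first integral shows that $\varphi$ is continuously differentiable for $t>0$. The second gives $\varphi(t)=o(t)$ as $t\to0^+$ by dominated convergence, and $\varphi(t)\geq t\omega(t)$ on restricting to $s\geq1$. Thus $f(u)=\varphi(\|u\|)-\langle p,u\rangle$ is Fr\'echet differentiable on $\U$, with $D_uf(0)=-p$ and $f\geq0=f(0)$ on $M$.
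\end{proof}

\subsection{Proof of Theorem \ref{thm:sm}}
By \eqref{eq:fo}, the surrogate model exists for $f$ if and only if $-D_uf(0)\in L^\circ$. Lemma \ref{lem:gt} now gives the first assertion.

For the second we show that $L^\circ\subset T_w^\circ$. Let $p\in L^\circ$ and $v\in T_w$, with $u_n/t_n\rightharpoonup v$ as in the definition. If $G$ is affine, then $u_n/t_n\in L$. If the convex cone $\bigcup_{t>0}tC$ is closed, it contains the weak limit $Sv$ of $(G(u_n)-G(0))/t_n$, so $v\in L$. In both cases $\langle p,v\rangle\leq0$. \qed

\begin{Example}\label{ex:counter}
Let $\U=\mathbb R$, $G(u)=(u,u^2)$ and $\mathcal K=P$ as in Example \ref{ex:par}. The constraint $Su\in C$ forces $u=0$, so the surrogate model exists for every $f\in\mathcal F$, and $L^\circ=\mathbb R$. But $M=\mathbb R$, so $T_w^\circ=\{0\}\neq L^\circ$. The step of \cite{Tan} that fails is the inclusion $L^\circ\subset T_w^\circ$. It is valid when the linearizing cone is defined through the closure of $\bigcup_{t>0}tC$ (cf.\ \cite[Section 2]{BKMW}), but not for $L$.
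\end{Example}

\section{Conclusions}\label{sec:con}
The W-AKKT system follows from a single separation inequality, between the translated constraint set and the image of a disc of descent directions. This proves \cite[Theorem 1.2]{Tan} in full, under weaker assumptions on the objective, with stationarity in norm and with the normal inequality uniform on $K$. The convergence of the classical ALM becomes a consequence of the theorem and is no longer part of its proof. The surrogate model exists for all objectives exactly when $T_w^\circ\subset L^\circ$.

\appendix
\section{The proof of Theorem \ref{thm:alm}}\label{app}
We return to the notation of Section \ref{sec:main}. The argument combines Rockafellar's view of the ALM as a dual proximal point method \cite{Rockafellar} with G\"uler's estimate \cite{Guler}. It is used in finite dimensions in \cite[Theorem 3.5]{LST}; see also \cite{ACT}. Theorem \ref{thm:main} supplies the comparison points.

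\subsection{The method and the dual gap}
For $k\geq1$ the classical ALM sets
\begin{equation}\label{eq:alm}
\left\{
\begin{aligned}
(u^{k+1},\zeta^{k+1})&=\operatorname*{arg\,min}_{(u,\zeta)\in\U\times K}\Big\{\theta(u)+\langle\lambda^k,Su-\zeta\rangle+\frac\beta2\|Su-\zeta\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k+\beta(Su^{k+1}-\zeta^{k+1}).
\end{aligned}
\right.
\end{equation}
The function being minimized is continuous, strictly convex and coercive, so the iterates are well defined. For $k\geq2$ the first order conditions read
\begin{equation}\label{eq:almfo}
D_u\theta(u^k)+S^*\lambda^k=0,\qquad\langle\lambda^k,\zeta-\zeta^k\rangle\leq0\quad\forall\ \zeta\in K.
\end{equation}
Define the dual gap
\begin{align*}
e(\lambda)&=\sup_{(u,\zeta)\in\U\times K}\{\theta(u^*)-\theta(u)-\langle\lambda,Su-\zeta\rangle\}\\
&=\sigma(\lambda)+\sup_{u\in\U}\{\theta(u^*)-\theta(u)-\langle S^*\lambda,u-u^*\rangle\}\geq0.
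\end{align*}
By \eqref{eq:sc}, $e(\lambda)\leq\sigma(\lambda)+\|g+S^*\lambda\|^2/(2c_0)$. Hence $\inf e=0$ by Theorem \ref{thm:main}. By \eqref{eq:almfo} and convexity, the supremum defining $e(\lambda^k)$ is attained at $(u^k,\zeta^k)$. Using \eqref{eq:sc} at $u^k$, we get
\begin{equation}\label{eq:lower}
\sigma(\lambda^k)+\frac{c_0}{2}\|u^k-u^*\|^2\leq e(\lambda^k)<+\infty\quad(k\geq2).
\end{equation}

\subsection{Convergence analysis}
Let $e(\mu)<+\infty$ and $k\geq1$. Testing the supremum in $e(\mu)$ with $(u^{k+1},\zeta^{k+1})$ gives
\begin{equation}\label{eq:step}
\begin{aligned}
2\beta[e(\lambda^{k+1})-e(\mu)]&\leq2\langle\mu-\lambda^{k+1},\lambda^{k+1}-\lambda^k\rangle\\
&=\|\mu-\lambda^k\|^2-\|\mu-\lambda^{k+1}\|^2-\|\lambda^{k+1}-\lambda^k\|^2.
\end{aligned}
\end{equation}
The choice $\mu=\lambda^k$ yields
\begin{equation}\label{eq:mono}
e(\lambda^{k+1})+\beta\|Su^{k+1}-\zeta^{k+1}\|^2\leq e(\lambda^k)\quad(k\geq2).
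\end{equation}
Summing \eqref{eq:step} over $k=1,\dots,n$ and using this monotonicity, we obtain
\[
e(\lambda^{n+1})\leq e(\mu)+\frac{\|\mu-\lambda^1\|^2}{2\beta n}.
\]
Let $n\to+\infty$ and then take the infimum over $\mu$. It follows that $e(\lambda^k)\to0$. Now \eqref{eq:lower} gives $\sigma(\lambda^k)\to0$ and $u^k\to u^*$, and \eqref{eq:mono} gives $\zeta^k\to Su^*$. Finally, $g+S^*\lambda^k=D_u\theta(u^*)-D_u\theta(u^k)\to0$ by \eqref{eq:almfo} and the continuity of $D_u\theta$. \qed

\end{document}
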